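# Approximating the Total Variation Distance between Latent Variable Models with Different Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tractable probabilistic models describe a distribution on an exponentially large set through hidden variables arranged along a path or a tree. Existing methods for approximating the total variation distance between two such models to relative error need the models to share this structure. We remove that requirement. We give a fully polynomial randomized approximation scheme for the $\ell_p$ norm of a sum of any fixed number of tree tensor networks, with unrelated trees and arbitrary widths. The method turns approximate equality of two models into polynomially many linear relations, which are read off from the first model and measured in the second. As applications, we approximate the total variation distance between latent tree models with different topologies, between marginals of graphical models on unrelated graphs of small treewidth, and between incompatible structured probabilistic circuits. The scheme runs in polynomial time even when every representation of the two models on a common tree has exponential size.

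**Keywords:** total variation distance, latent tree models, probabilistic circuits, tensor networks, approximate counting.

## 1 Introduction

Models with hidden variables on a tree are used throughout machine learning, statistics and evolutionary biology. They include mixtures of product distributions, hidden Markov models, latent trees [7] and structured probabilistic circuits [17, 20]. A basic question about two such models $P$ and $Q$ on the same $n$ observed variables is how far apart they are in total variation,

$$d_{TV}(P,Q)=\frac12\sum_x |P(x)-Q(x)|.$$

Sampling estimates this sum to additive error. Relative error is harder to achieve, because the two models may cancel to exponentially high precision, and what remains may sit on points that neither model is likely to generate. The goal is a fully polynomial randomized approximation scheme (FPRAS). This is an algorithm that returns the distance within a factor $1\pm\varepsilon$ with probability $1-\delta$, in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.

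Exact computation is #P-complete already for product distributions, and relative approximation is NP-hard for general Bayesian networks [4]. See [16] for hardness results on hidden Markov models. Two techniques account for most of the positive results. The first is coupling. It gives an FPRAS for product distributions [10], for fully observed Bayesian networks on a common graph of small treewidth [5], and for mixtures of a constant number of product distributions [9].

The second technique processes the variables one at a time and compresses the set of partial assignments after each step. Feng, Liu and Liu [11] used it to obtain deterministic schemes for product distributions and Markov chains. Bhattacharyya, Cormode, Fu and Meel [3] reduce the domain by $\ell_1$ row sampling [8]. Fu [13] compresses zonotopes, and obtains deterministic schemes for mixtures of a constant number of Markov chains and for two latent tree Ising models with the same topology.

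As far as we know, every scheme that allows hidden variables works along one order or one tree shared by the two models. In applications, however, the tree is often the object being learned. Two candidate phylogenies have different trees, and so do a true model and an imperfect estimate of it. Rewriting both models on a common tree can take exponential space (Proposition 3.5). For circuits with different trees, even the squared Euclidean distance is #P-hard to compute exactly [20].

What is known across structures is how to test exact equality. Fortune, Hopcroft and Schmidt [12] did this for decision diagrams with different variable orders. Gurjar, Korwar, Saxena and Thierauf [14] did it for sums of a constant number of read-once oblivious algebraic branching programs, by checking whether the linear dependencies of one program also hold for the others. Such a test does not measure distance, since the size of a violation may differ from the distance by an exponential factor.

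In this paper we give an FPRAS that needs no common structure. We use the dependency tests of [14], but take the dependencies from an unbiased weighted sample built along the first tree. The violations, together with the difference observed on the final sample, then determine the distance up to a polynomial factor. The first model cancels exactly in each violation, so the violations can be estimated on the second tree alone. The polynomial factor is then reduced to $1\pm\varepsilon$, following a principle of Sinclair and Jerrum [18]. The new ingredient is the two-sided estimate in Lemma 2.1. We claim no novelty for the case of a single tree.

Section 2 describes the method for general signed functions. Section 3 applies it to several families of models and compares the results with earlier work. The two appendices contain the proofs.

## 2 A general method for norm estimation via elimination of trees

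Let $\Omega=\Sigma_1\times\dots\times\Sigma_n$, where each alphabet has at most $q$ letters. For $S\subseteq[n]$, let $\Omega_S=\prod_{i\in S}\Sigma_i$. For $f:\Omega\to\mathbb R$ and $s\in\Omega_S$, write $f_s=f(s,\cdot)$ for the restriction of $f$ to the remaining variables. It is a single number if $S=[n]$.

Fix an integer $p\ge1$ and let $\|\cdot\|$ be the $\ell_p$ norm. Total variation corresponds to $p=1$. A *weighting* is a nonnegative function $\nu$ on a finite set, and $\|\varphi\|_\nu=(\sum_s\nu(s)|\varphi(s)|^p)^{1/p}$. Constants in $O(\cdot)$ depend only on $p$.

A *tree network of width $w$* is built on a rooted binary tree whose leaves are the $n$ variables. It has $2n-1$ nodes. Each node $v$, with set of leaves $S_v$, carries a function $g_v:\Omega_{S_v}\to\mathbb Q^w$. At a leaf this function is given by a table. At a node with children $l$ and $r$,

$$g_v(x_l,x_r)=C_v\big(g_l(x_l)\otimes g_r(x_r)\big),\qquad C_v\in\mathbb Q^{w\times w^2}.$$

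The network computes $g(x)=\langle u,g_{\rm root}(x)\rangle$ for a given $u\in\mathbb Q^w$. This is the hierarchical tensor format of [15], and entries may have either sign. By bilinearity, for each node $v$ there are vectors $z(y)$ such that

$$g(s,y)=\langle g_v(s),z(y)\rangle\qquad\text{for all } s\in\Omega_{S_v},\ y\in\Omega_{S_v^c}. \tag{2.1}$$

We need two tools. A *spanner* of a finite family of vectors is a linearly independent subfamily that represents every member with coefficients in $[-2,2]$. The second tool is a random *thinning* step. Set

$$L=108\,n^2(2w)^p(w+1)\lceil\ln 80n\rceil,\qquad m=\max\{q,(2^{p+3}L)^2\}.$$

Thinning takes a weighting $\nu$ on at most $m^2$ points, whose values are powers of $2^p$, and a vector $a(s)\in\mathbb Q^w$ for each point. It returns a random weighting $\mu$ with three properties.

**(1)** $\mathbb E\mu(s)=\nu(s)$ for every $s$.

**(2)** The support of $\mu$ has at most $m$ points. On it, $\mu(s)/\nu(s)$ is a power of $2^p$ between $1$ and $m^2$.

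**(3)** With probability at least $1-1/(40n)$, simultaneously for all $z\in\mathbb R^w$,
$$\|\langle a(\cdot),z\rangle\|_\nu\le\Big(1+\frac1{2n-1}\Big)\|\langle a(\cdot),z\rangle\|_\mu .$$

Section 2.1 constructs such a step. Given a tree network $g$ and any function $f$ on $\Omega$, we proceed as follows.

1. Visit the tree of $g$ from the leaves to the root. At a leaf, let $\nu_v$ give weight one to each letter. At an internal node, let $\nu_v=\mu_l\otimes\mu_r$. Obtain $\mu_v$ by thinning $\nu_v$ with the vectors $g_v(s)$, using fresh random bits.
2. Let $\Pi_v$ be the support of $\nu_v$. Choose $B_v\subseteq\Pi_v$ indexing a spanner of the vectors $\nu_v(s)^{1/p}g_v(s)$. For $s\in\Pi_v$, write $g_v(s)=\sum_{b\in B_v}\alpha_{sb}\,g_v(b)$ and form the *defect*
$$d_{v,s}=f_s-\sum_{b\in B_v}\alpha_{sb}f_b. \tag{2.2}$$
3. Set
$$U=\sum_x\mu_{\rm root}(x)^{1/p}|f(x)|+\sum_v\sum_{s\in\Pi_v}\nu_v(s)^{1/p}\|d_{v,s}\|. \tag{2.3}$$

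The sample depends on $g$ alone, so the first sum in (2.3) may miss all of the mass of $f$. The next lemma shows that whatever is missed appears in the defects, and that the defects do not overstate it by much.

**Lemma 2.1.** *Let $\Gamma=26400\,n^2wm^2$. For every tree network $g$ of width $w$ and every $f:\Omega\to\mathbb R$, with probability at least $17/20$,*
$$\|f\|\le220\,nU\le\Gamma\|f\|.$$

Now take $f=g+h$. By (2.1), $g_s=\sum_b\alpha_{sb}g_b$, where $g_s$ and $g_b$ denote restrictions of $g$. Therefore

$$d_{v,s}=h_s-\sum_{b\in B_v}\alpha_{sb}h_b. \tag{2.4}$$

Each defect is a combination of at most $w+1$ restrictions of $h$, and the tree of $g$ has been eliminated. Neither $\|g\|$ nor $\|h\|$ enters Lemma 2.1, so the amount of cancellation between $g$ and $h$ does not matter. This leads to our main result.

**Theorem 2.2.** *Let $f$ be a sum of $k$ tree networks of width at most $w$, on arbitrary trees, with total encoding length $\beta$. Given $\varepsilon,\delta\in(0,1)$, a randomized algorithm returns a number $Z$ such that, with probability at least $1-\delta$,*
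$$(1-\varepsilon)\|f\|^p\le Z\le(1+\varepsilon)\|f\|^p.$$
*It uses*
$$(nq)^{O(k)}(w+1)^{O(2^k)}(\beta/\varepsilon)^{O(1)}\log(2/\delta)$$
*bit operations. If $f\ne0$, it can also draw, within the same time bound, a point whose law is within $\varepsilon$ in total variation of $|f|^p/\|f\|^p$.*

Appendix A proves both statements.

### 2.1 The choice of the sample

Any sampling rule with properties (1)–(3) would serve. Lewis weights [6, 8] give smaller samples than ours. We use a rule that needs only rational arithmetic and fair coins, based on the peeling argument of Varadarajan and Xiao [19].

Put $\tilde a(s)=\nu(s)^{1/p}a(s)$. List the points by repeatedly removing a spanner of the remaining vectors $\tilde a(s)$, and put the points with $\tilde a(s)=0$ last. Cut the list into consecutive blocks. The block that starts at position $t$ has length $\ell(t)$, the largest power of $2^p$ not exceeding $\max\{1,t/L\}$. Pad the last block with points of weight zero. Independently in each block, keep one uniformly random point and multiply its weight by the length of the block.

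**Lemma 2.3.** *This rule takes polynomial time and has properties (1)–(3).*

Property (3) concerns only the $w$-dimensional space supplied by the first model. Property (1) controls all other functions, including the restrictions of a model with an unrelated structure.

### 2.2 Computational complexity and more than two trees

One elimination produces at most $2nm^2$ defects. By (2.4), each is a sum of $k-1$ networks of width at most $w(w+1)$. Repeating this $k$ times accounts for the exponent $2^k$ in Theorem 2.2. The same doubling occurs in the exact identity test of [14].

The running time is polynomial for every fixed $k$, and comparing two models needs only $k=2$. We have not tried to optimize the degree of the polynomial, which is large. Networks on the same tree can be added at the cost of adding their widths. Thus $k$ counts distinct trees, and the number of summands is unrestricted.

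## 3 Applications to probabilistic models

We now express several kinds of models as tree networks and apply Theorem 2.2 to their difference. All parameters are rational numbers written in binary. The details are in Appendix B.

### 3.1 Comparing graphical models with hidden variables

Consider a distribution on finitely many discrete variables that is proportional to a product of nonnegative factors. Some variables are observed and the rest are hidden. The model is given with a tree decomposition in which every factor lies in a bag, and every bag has at most $w$ joint states.

**Theorem 3.1.** *Let $P$ and $Q$ be the observed marginals of two such models with the same observed variables. Their graphs, tree decompositions and hidden variables may be unrelated. Then $d_{TV}(P,Q)$ can be approximated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time polynomial in the input length, $w$, $1/\varepsilon$ and $\log(1/\delta)$.*

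A latent tree model with $r$ states per variable has $w\le r^2$. Hence there is an FPRAS for two latent tree models with arbitrary topologies and arbitrarily many states. This includes hidden Markov models that emit the variables in different orders. For bounded alphabets, the theorem also covers Bayesian networks and Markov random fields of logarithmic treewidth. Mixtures with any number of components are covered as long as they use a bounded number of distinct decompositions.

### 3.2 Comparing probabilistic circuits

A circuit is a directed acyclic graph of univariate input functions, weighted sums and binary products. The *scope* of a gate is the set of variables below it. We call the circuit *structured* if the inputs of every sum have the same scope, and there is a tree on the variables such that the inputs of every product have scopes $S_l$ and $S_r$ for some pair of siblings $l,r$. These are the smooth, structured-decomposable circuits of [17, 20], and the tree is usually called a vtree.

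**Theorem 3.2.** *For every fixed integer $p\ge1$, there is an FPRAS for $\sum_x|P(x)-Q(x)|^p$, where $P$ and $Q$ are computed by structured circuits with arbitrary, possibly different, vtrees. Negative weights are allowed. Either circuit may also be replaced by its normalized square.*

Normalized squares include the measurement distributions of real matrix product states and tree tensor network states.

### 3.3 Comparing classifiers

The method applies equally to deterministic prediction rules.

**Theorem 3.3.** *Let $F$ and $G$ be Boolean functions given by ordered binary decision diagrams with arbitrary variable orders, and let $X$ have a given product distribution. There is an FPRAS for $\mathbb P\{F(X)\ne G(X)\}$. If this probability is positive, one can also sample $X$ conditionally on disagreement, within $\varepsilon$ in total variation, in time polynomial in the input length and $1/\varepsilon$.*

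### 3.4 Other measures of distance

Two quantities closely related to total variation cannot be approximated in the same way.

**Proposition 3.4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates either of the following within a constant factor:*

*(a) the overlap $1-d_{TV}(P,Q)$ of two latent tree models with different topologies;*

*(b) the squared Hellinger distance $\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ between two mixtures of product distributions.*

Part (a) adapts the classical reduction for decision diagrams with different orders [12]. It shows that we cannot even decide whether the supports of $P$ and $Q$ intersect, although we can approximate their distance.

### 3.5 Theoretical comparisons

Theorem 3.1 removes two assumptions from the small-treewidth FPRAS of [5]: the common graph and the absence of hidden variables. Compared with the latent tree result of [13], it allows different topologies and any number of states. The algorithms of [11, 13] are deterministic, while ours is randomized.

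Step 1 of our procedure is a domain reduction in the spirit of [3]. Such a reduction suffices by itself when both models have small width on one tree. The next proposition shows that this can fail for very simple models.

**Proposition 3.5.** *Let $P$ and $Q$ be binary Markov chains on $n$ variables, with positive initial probabilities and positive nonsingular transition matrices. Let $P$ visit the variables in the natural order and $Q$ in a uniformly random order. With probability tending to one, any two networks for $P$ and $Q$ on a common tree include one of width at least $2^{n/300}$.*

Our results do not give polynomial time for an unbounded number of distinct trees. In particular, they do not cover decomposable circuits that have no vtree.

## References

[1] D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 2008.

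[3] A. Bhattacharyya, G. Cormode, Y. Fu and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

[4] A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan and N. V. Vinodchandran. On approximating total variation distance. *IJCAI*, 2023.

[5] A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan and N. V. Vinodchandran. Total variation distance meets probabilistic inference. *ICML*, 2024.

[6] J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.

[7] M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. S. Willsky. Learning latent tree graphical models. *J. Mach. Learn. Res.* 12, 2011.

[8] M. B. Cohen and R. Peng. $L_p$ row sampling by Lewis weights. *STOC*, 2015.

[9] W. Feng, Y. Fu, M. Yang and A. Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

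[10] W. Feng, H. Guo, M. Jerrum and J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *TheoretiCS* 2, 2023.

[11] W. Feng, L. Liu and T. Liu. On deterministically approximating total variation distance. *SODA*, 2024.

[12] S. Fortune, J. Hopcroft and E. M. Schmidt. The complexity of equivalence and containment for free single variable program schemes. *ICALP*, 1978.

[13] Y. Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

[14] R. Gurjar, A. Korwar, N. Saxena and T. Thierauf. Deterministic identity testing for sum of read-once oblivious arithmetic branching programs. *Comput. Complexity* 26, 2017.

[15] W. Hackbusch and S. Kühn. A new scheme for the tensor representation. *J. Fourier Anal. Appl.* 15, 2009.

[16] S. Kiefer. On computing the total variation distance of hidden Markov models. *ICALP*, 2018.

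[17] K. Pipatsrisawat and A. Darwiche. New compilation languages based on structured decomposability. *AAAI*, 2008.

[18] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82, 1989.

[19] K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. *SODA*, 2012.

[20] A. Vergari, Y. Choi, A. Liu, S. Teso and G. Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. *NeurIPS*, 2021.

## Appendix A. Proof of results in Section 2

We first recall the construction of spanners, due to Awerbuch and Kleinberg [2].

**Lemma A.1.** *A spanner of a finite family of rational vectors can be found in deterministic polynomial time.*

*Proof.* Clear denominators. If all vectors vanish, take the empty family. Otherwise choose a basis from the family, and fix coordinates on which this basis has a nonzero determinant. If some member has a coefficient larger than $2$ in absolute value, exchange it with the corresponding basis vector. This more than doubles the absolute value of the determinant. The determinant is a nonzero integer of polynomial length by Hadamard's inequality, so there are polynomially many exchanges. ∎

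**Proof of Lemma 2.3.** The running time follows from Lemma A.1. A point in a block of length $\ell$ is kept with probability $1/\ell$, which gives (1).

Since $\ell(t)\ge t/(2^pL)$, the starting positions of successive blocks grow by a factor of at least $1+1/(2^pL)$. They are at most $m^2$. Using $\ln(1+x)\ge x/2$ for $0\le x\le1$, the number of blocks is at most

$$1+2^{p+2}L\ln m\le1+2^{p+2}L\sqrt m\le1+m/2\le m.$$

Also $\ell(t)\le m^2$. This proves (2).

For (3), fix $z$ with $\sum_s|\langle\tilde a(s),z\rangle|^p=1$. Let $A_1,A_2,\dots$ be the successive spanners. Suppose that $s\in A_j$ is at position $t$, so that $t\le jw$. For every $i\le j$, the point $s$ was present when $A_i$ was chosen. Hölder's inequality gives

$$|\langle\tilde a(s),z\rangle|^p\le2^pw^{p-1}\sum_{b\in A_i}|\langle\tilde a(b),z\rangle|^p .$$

Summing over $i\le j$, we obtain

$$|\langle\tilde a(s),z\rangle|^p\le2^pw^{p-1}/j\le(2w)^p/t.$$

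The last bound also holds when $\tilde a(s)=0$.

The quantity $\|\langle a(\cdot),z\rangle\|_\mu^p$ has mean one and is a sum of independent contributions from the blocks. Blocks of length one contribute constants. A longer block starting at $t$ has length at most $t/L$, so its contribution lies in $[0,\gamma]$, where $\gamma=(2w)^p/L$. The total variance is therefore at most $\gamma$. With $\theta=1/(6n)$, Bernstein's inequality gives

$$\mathbb P\Big\{\big|\|\langle a(\cdot),z\rangle\|_\mu^p-1\big|>\theta\Big\}\le2e^{-\theta^2/(3\gamma)}\le2(80n)^{-(w+1)}.$$

The same bound holds without the exponent $p$, since $|x-1|\le|x^p-1|$ for $x\ge0$.

The functions $\langle a(\cdot),z\rangle$ form a space of dimension at most $w$, which we may assume is nonzero. Its unit sphere in $\|\cdot\|_\nu$ has a $\theta$-net of size at most $(3/\theta)^w=(18n)^w$. With probability at least $1-1/(40n)$, every net point has $\mu$-norm in $[1-\theta,1+\theta]$.

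On this event, the maximum $\Lambda$ of $\|\cdot\|_\mu$ on the sphere satisfies $\Lambda\le1+\theta+\theta\Lambda$, so $\Lambda\le2$. The minimum is then at least $1-\theta-\theta\Lambda\ge1-1/(2n)$. This is (3). ∎

**Proof of Lemma 2.1.** By (2) and induction, every $\Pi_v$ has at most $m^2$ points and all weights are powers of $2^p$. So thinning is always applicable. Weightings in disjoint subtrees are independent. By (1) and induction,

$$\mathbb E\nu_v(s)=\mathbb E\mu_v(s)=1\qquad\text{for every } s\in\Omega_{S_v}. \tag{A.1}$$

Write $U=\rho_0+\sum_v\rho_v$, where $\rho_0$ is the first sum in (2.3) and $\rho_v=\sum_{s\in\Pi_v}\nu_v(s)^{1/p}\|d_{v,s}\|$.

*Upper bound on $U$.* Let $F_v=(\sum_s\nu_v(s)\|f_s\|^p)^{1/p}$. By (A.1) and Jensen's inequality, $\mathbb EF_v\le\|f\|$. The spanner property says that

$$\nu_v(s)^{1/p}|\alpha_{sb}|\le2\nu_v(b)^{1/p}.$$

Hence, by (2.2),

$$\nu_v(s)^{1/p}\|d_{v,s}\|\le\nu_v(s)^{1/p}\|f_s\|+2\sum_{b\in B_v}\nu_v(b)^{1/p}\|f_b\|\le3wF_v .$$

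Thus $\mathbb E\rho_v\le3wm^2\|f\|$. Similarly, $\rho_0\le m\|f\|_{\mu_{\rm root}}$, so $\mathbb E\rho_0\le m\|f\|$. Summing gives $\mathbb EU\le6nwm^2\|f\|$. By Markov's inequality, with probability at least $19/20$,

$$U\le120\,nwm^2\|f\|. \tag{A.2}$$

*Lower bound on $U$.* Let $N=2n-1$. Fix an order $v_1,\dots,v_N$ of the nodes in which children precede parents. After $t$ nodes have been processed, call a processed node *active* if it has no processed parent. The active nodes have disjoint sets of leaves. Define a weighting on $\Omega$ by

$$\lambda_t(x)=\prod_{v\text{ active}}\mu_v(x_{S_v}).$$

Then $\lambda_0\equiv1$ and $\lambda_N=\mu_{\rm root}$. These weightings are used only in the analysis.

Fix $t$ and put $v=v_t$. By the definition of $\nu_v$,

$$\lambda_{t-1}=\nu_v\otimes\kappa,\qquad\lambda_t=\mu_v\otimes\kappa,$$

where $\kappa$ is the weighting on $\Omega_{S_v^c}$ contributed by the other active nodes. It is independent of all random bits used in the subtree of $v$. By (A.1), $\mathbb E\kappa(y)=1$ for every $y$.

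On $\Pi_v\times\Omega_{S_v^c}$, write $f=\varphi+d$, where

$$\varphi(s,y)=\sum_{b\in B_v}\alpha_{sb}f(b,y),\qquad d(s,y)=d_{v,s}(y).$$

The vectors $g_v(b)$, $b\in B_v$, are linearly independent. So for each $y$ there is a $z$ with $\langle g_v(b),z\rangle=f(b,y)$ for all $b\in B_v$. For this $z$, we have $\varphi(s,y)=\langle g_v(s),z\rangle$ on all of $\Pi_v$.

Suppose that the event in (3) occurs at $v$. Applying it for every $y$, and summing $p$-th powers with weights $\kappa(y)$, gives

$$\|\varphi\|_{\lambda_{t-1}}\le(1+1/N)\|\varphi\|_{\lambda_t}.$$

Two uses of the triangle inequality now yield

$$\|f\|_{\lambda_{t-1}}\le(1+1/N)\big(\|f\|_{\lambda_t}+X_t\big),\qquad X_t=\|d\|_{\lambda_{t-1}}+\|d\|_{\lambda_t}. \tag{A.3}$$

We bound $X_t$ without conditioning on the event in (3). Condition only on the bits used strictly below $v$. This fixes $\nu_v$, $d$ and $\rho_v$. The weightings $\mu_v$ and $\kappa$ remain independent, with means $\nu_v$ and $1$. Both $\|d\|_{\lambda_{t-1}}^p$ and $\|d\|_{\lambda_t}^p$ therefore have conditional mean

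$$\sum_{s\in\Pi_v}\nu_v(s)\|d_{v,s}\|^p\le\rho_v^p .$$

So the conditional mean of $X_t$ is at most $2\rho_v$, and

$$\mathbb P\{X_t>80n\rho_v\}\le1/(40n).$$

This includes the case $\rho_v=0$, in which $X_t=0$ almost surely.

By a union bound, with probability at least $9/10$, the event in (3) occurs and $X_t\le80n\rho_{v_t}$ at every step. Iterating (A.3), and using $(1+1/N)^N\le e$ and $\|f\|_{\lambda_N}\le\rho_0$, we get

$$\|f\|\le e\Big(\rho_0+80n\sum_v\rho_v\Big)\le220\,nU.$$

Together with (A.2), this proves the lemma. ∎

We next apply Lemma 2.1 recursively.

**Lemma A.2.** *In the setting of Theorem 2.2, one can compute a number $Y$ such that $\|f\|\le Y\le\Gamma_k\|f\|$ with probability at least $3/4$. Here $\Gamma_k\le(nq)^{O(k)}(w+1)^{O(2^k)}$ is known in advance. The running time is $(nq)^{O(k)}(w+1)^{O(2^k)}\beta^{O(1)}$.*

*Proof.* We use two closure properties. First, a restriction of a network is a network of the same width on the same tree. For each fixed variable, replace its alphabet by one dummy letter and keep the appropriate row of its table. Second, a linear combination of $r$ networks of width $w$ on one tree has width $rw$. Concatenate their vectors at every node and put the coefficients into $u$.

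For $k=0$, return zero. Otherwise write $f=g+h$, where $g$ is the first network, and carry out steps 1 and 2 of Section 2. Evaluate the first sum in (2.3) exactly.

By (2.4) and the closure properties, each defect is a sum of $k-1$ networks of width at most $w(w+1)$. Estimate its norm recursively, taking the median of $O(\log(nm))$ independent runs so that the failure probability is at most $1/(20nm^2)$. Substitute these estimates into (2.3) and multiply by $220n$.

There are at most $2nm^2$ defects. Hence the procedure succeeds with probability at least $17/20-1/10=3/4$. Its approximation factor is $\Gamma$ times that of the recursive calls.

The widths $w_j$ at depth $j$ satisfy $w_{j+1}+1\le(w_j+1)^2$, so $w_j+1\le(w+1)^{2^j}$. Depth $j$ multiplies both the number of calls and the approximation factor by $(nq(w_j+1))^{O(1)}$. The product over $j<k$ has the stated form.

It remains to bound the lengths of the numbers. Multiplying all input entries by a common denominator $D$ multiplies $f$ by $D^{2n}$. We may therefore start with integer entries of $O(\beta)$ bits.

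Suppose that a call has width $w$ and integer entries of $\beta'$ bits. The values of $g_v$ have $O(n(\beta'+\log(w+1)))$ bits. By (2), the weights are at most $m^{4n}$. By Cramer's rule, the $\alpha_{sb}$ are ratios of minors with $O(wn(\beta'+\log(w+1)))$ bits and a common denominator. Clear this denominator before the recursive call, and divide by its absolute value afterwards.

Thus entry lengths grow by a factor $(nq(w_j+1))^{O(1)}$ at depth $j$. The same holds for output lengths, since (2.3) has at most $2nm^2+m$ terms. The claimed time follows. ∎

The last step is a weighted form of the principle from [18] that a polynomial-factor estimate for all restrictions gives an approximation scheme. We include a short proof by particle resampling, in the manner of [1] and of sequential Monte Carlo.

**Proof of Theorem 2.2.** For a prefix $s\in\Omega_{[i]}$, let $H(s)=\|f_s\|^p$. Then $H(s)=\sum_{a\in\Sigma_{i+1}}H(sa)$ for $i<n$. Put

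$$K=\Gamma_k^p,\qquad J=\lceil20nK/\varepsilon^2\rceil.$$

Lemma A.2 applies to every $f_s$. Taking medians, we obtain on request a number $\hat H(s)$ satisfying

$$H(s)\le\hat H(s)\le KH(s), \tag{A.4}$$

except with probability $\varepsilon/(10nqJ)$.

Start with the weighting $\sigma_0$ that gives weight one to the empty prefix. Given $\sigma_i$, set $\sigma'(sa)=\sigma_i(s)$ and request $\hat H$ on the support of $\sigma'$. Let $W=\sum_s\sigma'(s)\hat H(s)$. If $W=0$, return zero.

Otherwise draw $J$ independent prefixes with probabilities $\sigma'(s)\hat H(s)/W$. Each draw of $s$ adds $W/(J\hat H(s))$ to $\sigma_{i+1}(s)$. Define $Z_i=\sum_s\sigma_i(s)H(s)$. The output is

$$Z_n=\sum_x\sigma_n(x)|f(x)|^p,$$

which can be computed exactly.

There are at most $nqJ$ requests. For the analysis, replace any answer that violates (A.4) by $H(s)$. This changes the run with probability at most $\varepsilon/10$. If $f=0$, the output is zero. Suppose that $f\ne0$. Then (A.4) gives $Z_i>0$ at every step.

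Condition on the past and on the answers at step $i$. The variable $Z_{i+1}$ is the average of $J$ independent terms $WH(s)/\hat H(s)$. Each has mean $\sum_s\sigma'(s)H(s)=Z_i$ and lies in $[0,W]$, where $W\le KZ_i$. So $Z_{i+1}$ has conditional mean $Z_i$ and conditional second moment at most $(1+K/J)Z_i^2$. Consequently,

$$\mathbb EZ_n=Z_0=\|f\|^p,\qquad\operatorname{Var}Z_n\le\big(e^{nK/J}-1\big)Z_0^2\le\frac{\varepsilon^2}{10}Z_0^2 .$$

By Chebyshev's inequality, the actual output has relative error at most $\varepsilon$ with probability at least $4/5$. The median of $O(\log(2/\delta))$ runs has the required confidence.

To sample, return $x$ with probability $\sigma_n(x)|f(x)|^p/Z_n$. If $f(x)\ne0$, every prefix of $x$ has $H>0$, and each resampling step preserves its expected weight. Hence $\mathbb E\sigma_n(x)=1$. The total variation distance from the target law is therefore at most

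$$\frac12\,\mathbb E\sum_x\sigma_n(x)|f(x)|^p\Big|\frac1{Z_n}-\frac1{Z_0}\Big|+\frac\varepsilon{10}=\frac12\,\mathbb E\Big|1-\frac{Z_n}{Z_0}\Big|+\frac\varepsilon{10}<\frac\varepsilon2 .$$

Finally, the ratio of two successive values of $W$ is $1/J$ times a sum of at most $qJ$ ratios of values of $\hat H$. Lengths therefore grow only additively over the $n$ steps. Draws with rational probabilities can be simulated by fair coins with total error at most $\varepsilon/100$, which affects neither conclusion. Lemma A.2 now gives the stated running time. ∎

## Appendix B. Proof of results in Section 3

**Proof of Theorem 3.1.** We convert each marginal into a tree network of width $w$.

Root the decomposition and assign each factor to a bag containing its variables. For each observed variable $i$, attach a new leaf with bag $\{i\}$ below a bag containing $i$. Duplicate bags so that every node has at most two children, assigning no factors to the copies. Let $S_t$ be the set of observed variables whose new leaves lie in the subtree of $t$.

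For $x\in\Omega_{S_t}$ and a state $a$ of the bag at $t$, define $G_t(x)_a$ as follows. Take all assignments to the variables in the subtree that agree with $a$ and with $x$. Over these, sum the product of the factors assigned in the subtree.

At the new leaf of $i$, this is $\mathbf 1\{a=x_i\}$. At any other node, the running intersection property gives

$$G_t(x)_a=\psi_t(a)\prod_{c\text{ child of }t}\ \sum_{a'\text{ consistent with }a}G_c(x_{S_c})_{a'},$$

where $\psi_t$ is the product of the factors assigned to $t$. This expression is linear in the vector of each child.

A child with $S_c=\emptyset$ has a constant vector, which we absorb into its parent. A node left with one child is a linear map, which we compose with that child. What remains is a binary tree whose leaves are the observed variables.

At the root, sum the coordinates and divide by the normalizing constant. This constant is obtained from the same recursion with all-ones vectors at the new leaves. All entries are computed by polynomially many sum-product steps and have polynomial length. Apply Theorem 2.2 to $P-Q$ with $k=2$ and $p=1$. ∎

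**Proof of Theorem 3.2.** Let $g_v$ list the values of all gates with scope $S_v$, padded with zeros. At an internal node, every such gate is a linear combination of product gates with scope $S_v$. Each of these multiplies a coordinate of $g_l$ by a coordinate of $g_r$. Evaluating the sum gates in topological order gives $C_v$, and likewise the leaf tables, in polynomial time. The width is at most the number of gates.

The vectors $g_v\otimes g_v$ form a network of width $w^2$ for $g^2$. By multilinearity, its total mass is found by replacing each leaf table with the sum of its rows. Theorem 2.2 with $k=2$ gives all the claims. ∎

**Proof of Theorem 3.3.** Use the tree that adds the variables one at a time in the order of the diagram. After each variable, record the indicator vector of the node reached in the diagram. The next such vector is a bilinear function of the current one and the indicator vector of the next bit. So $F$ and $G$ are networks of polynomial width.

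Let $\pi=\prod_i\pi_i$ be the law of $X$. Multiplying the table of each leaf $i$ by $\pi_i$ gives networks for $\pi F$ and $\pi G$. Since $|\pi F-\pi G|=\pi\mathbf 1\{F\ne G\}$, both claims follow from Theorem 2.2 with $p=1$. ∎

**Proof of Proposition 3.4.** Fix a 3-CNF formula on $r$ variables.

(a) Introduce one observed bit for each occurrence of a variable. Let $P$ be uniform on the strings in which all occurrences of each variable agree. Let $Q$ be uniform on the strings in which every clause is satisfied by its own three bits.

The model $P$ has an independent two-state hidden variable for each variable of the formula. The model $Q$ has an independent seven-state hidden variable for each clause. Joining the hidden variables in a chain with trivial interactions makes both of them latent tree models. Their overlap $\sum_x\min\{P(x),Q(x)\}$ is positive exactly when the formula is satisfiable.

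(b) Let $V(x)$ be the number of clauses violated by $x\in\{0,1\}^r$, and put $\eta=4^{-r}$. With one more variable $z\in\{-1,1\}$, define

$$P(x,z)=\frac{V(x)+\eta(1+z)}{M},\qquad Q(x,z)=\frac{V(x)+\eta(1-z)}{M}.$$

Since $V$ is a sum of indicators of subcubes, these are mixtures of product distributions, and their common normalizing constant $M$ is easy to compute. Their squared Hellinger distance is

$$\frac2M\sum_x\Big(\sqrt{V(x)+2\eta}-\sqrt{V(x)}\Big)^2 .$$

A summand equals $2\eta$ if $V(x)=0$ and is at most $\eta^2$ otherwise. The sum is thus at least $2\eta$ for a satisfiable formula and at most $2^{-r}\eta$ for an unsatisfiable one. A constant-factor approximation distinguishes these cases for all large $r$. ∎

**Proof of Proposition 3.5.** Each order defines a path on $[n]$. Call $S\subseteq[n]$ *simple* for a path if at most $n/100$ edges of the path join $S$ to its complement. The number of simple sets is at most

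$$2\sum_{j\le n/100}\binom{n-1}{j}\le2^{1+0.081n}.$$

Call $S$ *balanced* if $n/3\le|S|\le2n/3$. In that case $\binom n{|S|}\ge2^{n/3}$, so $S$ is simple for a random path with probability at most $2^{1+0.081n-n/3}$. The probability that some balanced set is simple for both paths is therefore at most $2^{2+0.162n-n/3}$, which tends to zero.

Suppose that no such set exists. Every binary tree has a node $v$ with $S_v$ balanced. To find one, descend into the larger child until the number of leaves first drops to $2n/3$ or less. One of the two paths then has more than $n/100$ edges between $S_v$ and its complement. At least $n/300$ of these edges have positions on the path that are congruent modulo three.

Fix all variables except the endpoints of these edges. View the corresponding Markov chain as a matrix, with rows indexed by the free variables in $S_v$ and columns by the other free variables. Up to a positive constant, it is a Kronecker product of transition matrices or their transposes, each rescaled by positive diagonal matrices. Its rank is at least $2^{n/300}$. By (2.1), this rank is at most the width of any network for that chain on the given tree. ∎
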